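# No Small Model Is Safe in Byzantium

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-resilient learning compresses the work of $n$ workers, $f$ of them adversarial, into one model of the usual size. We show that this compression is itself a vulnerability, whatever the aggregation rule or the architecture. Consider learning a linear function of $d\gg n$ variables under Gaussian noise, against an adversary who targets the prediction at one random input. If the adversary is omniscient, the smallest error achievable by a model of $S$ bits is, up to constants,
$$\frac1{\sqrt n}+\frac fn+f\sqrt{\frac d{nS}}.$$
Optimal accuracy thus requires of order $d\cdot\min(f^2,n)$ bits. With a constant fraction of Byzantine workers, the model must be about as large as all the workers' models together. If the master can keep a random seed secret, the last term becomes $\sqrt{fd/(nS)}$ and the required size becomes $d\cdot\min(f,n/f)$, up to logarithmic factors. An efficient multilevel defense attains this second rate.

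## 1. Introduction

Distributed learning relies on workers that the master cannot always trust. The usual remedy is to replace the average of their gradients with a robust aggregation rule, such as Krum (Blanchard et al., 2017). El Mhamdi, Guerraoui and Rouault (2018) exposed a weakness of distance-based rules. Honest noise is spread over $d$ coordinates, so a Byzantine worker can put an error of order $\sqrt d$ on one coordinate and go unnoticed. Their rule, Bulyan, guards each coordinate. They closed by asking whether the effect of poisoning on a model's *output* could reveal the limits of every possible defense.

An output depends on a combination of many coordinates, and the master does not know which input the adversary cares about. Guarding coordinates is therefore not enough (Baruch et al., 2019). The guarantees of spectral estimators (Diakonikolas et al., 2016; Steinhardt et al., 2018) do not settle the matter either. They scale with the empirical covariance, whose norm is about $d/n$ when $d\gg n$. This leaves room for a shift of $\sqrt{fd}/n$, which may be aimed at a single input.

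One family of defenses avoids the problem. It keeps many models and lets them vote at prediction time (Levine & Feizi, 2021; Cao et al., 2021). **Must a robust model be this large**, or could a better rule, a nonlinear network or a distillation step give the same protection at the usual size?

We prove that **the size is necessary**, and we determine how much accuracy each bit buys.

| The master's seed is | Smallest error with $S$ bits | Bits needed for optimal accuracy |
|---|---|---|
| public | $1/\sqrt n+f/n+f\sqrt{d/(nS)}$ | $d\cdot\min(f^2,n)$ |
| secret | $1/\sqrt n+f/n+\sqrt{fd/(nS)}$ | $d\cdot\min(f,n/f)$ |

The first error is tight up to constants, and the second up to logarithms. The terms $1/\sqrt n+f/n$ are classical; the dependence on $S$ is the contribution of this paper. The lower bounds assume nothing about the architecture, the training algorithm, its running time or its number of rounds.

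The difficulty is that a defense may choose what to remember as an arbitrary function of the data, including the poisoned data. We show that, seen from a random input, any $S$-bit model behaves like a linear sketch with about $S/d$ measurements. We then build an attack fitted to the sketch that the *poisoned* data will produce.

Section 2 gives the model and the main theorem. Section 3 presents the attacks, and Section 4 the matching defenses. Section 5 draws the consequences for ensembles and for multi-round training. Section 6 discusses related work and limitations.

## 2. Model

### 2.1. Workers and target

The function to learn is $x\mapsto\langle\mu,x\rangle$, where $\mu\in\mathbb R^d$ is unknown and $\|\mu\|\le n\sqrt d$. The norm bound only serves to make finite descriptions possible. The workers hold independent estimates
$$V_1,\dots,V_n\sim\mathcal N(\mu,I_d).$$
These may be locally trained models or, up to sign, gradients of a quadratic loss at the origin. The *target* is an independent input $x\sim\mathcal N(0,I_d/d)$, so $\|x\|\approx1$. One worker alone predicts with error of order $1$. Without an attack, the average has error of order $1/\sqrt n$, even when rounded to $\mathcal O(d\log n)$ bits.

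Throughout, $n$ exceeds an absolute constant, and
$$1\le f\le n/10,\qquad d\ge n^7 .$$
The letters $c$ and $C$ denote small and large positive absolute constants. Matrix norms are Frobenius norms.

### 2.2. Adversary

The adversary sees $\mu$, $x$ and all the $V_i$, and has unlimited computing power. It replaces at most $f$ vectors of its choice. The master receives the resulting list $V'$ and does not know $x$.

The master has a random seed $\omega$. The seed is **public** if the adversary sees it too. This is the omniscient adversary, and it covers all deterministic defenses. The seed is **secret** if the attack cannot depend on it, for instance because it is drawn after the vectors arrive.

### 2.3. Defenses

**Definition 1.** A *defense of size $S$* is any pair of Borel maps
$$M=\mathrm{Train}(V',\omega)\in\{0,1\}^S,\qquad \mathrm{Predict}(M,x,\omega)\in\mathbb R .$$
It has *error* $E$ if, for every $\mu$ and every adversary,
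$$|\mathrm{Predict}(M,x,\omega)-\langle\mu,x\rangle|\le E\quad\text{with probability at least }9/10.$$

With a public seed, this means that with probability $9/10$ the inequality holds for all admissible $V'$ at once. (Such events are co-analytic, hence universally measurable.) The seed does not count towards $S$. An aggregation rule whose output has $\mathcal O(\log d)$-bit coordinates is a defense of size $\mathcal O(d\log d)$.

Let $E_{\rm pub}(S)$ and $E_{\rm sec}(S)$ be the infima of the errors of defenses of size $S$, with a public and a secret seed respectively.

**Theorem 1.** *If $S\ge Cd\log n$, then*
$$E_{\rm pub}(S)=\Theta\Big(\frac1{\sqrt n}+\frac fn+f\sqrt{\frac d{nS}}\Big).$$
*If $S\ge Cd\log^2d$, then*
$$c\le\frac{E_{\rm sec}(S)}{1/\sqrt n+f/n+\sqrt{fd/(nS)}}\le C\log^3d .$$

The lower bounds hold in a strong form: the attacks force an error of the stated order with probability at least $9/10$.

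## 3. Effective attacks on every defense

In this section $S=kd$ with $k\ge1$, and $x=u/\sqrt d$ with $u\sim\mathcal N(0,I_d)$.

### 3.1. Intuition

Move $\mu$ by $\Delta x$. The correct prediction moves by about $\Delta$, so the adversary wins if it can hide this move from the model.

A model with $kd$ bits remembers some fraction $q_i$ of the variance of worker $i$, and $\sum_iq_i=\mathcal O(k)$. It notices a shift of $\Delta x$ in worker $i$ with probability about $\Delta\sqrt{q_i}$. An omniscient adversary corrupts a worker only when its shift would be noticed. This takes $\Delta\sum_i\sqrt{q_i}=\mathcal O(\Delta\sqrt{nk})$ corruptions, so $\Delta\approx f/\sqrt{nk}$ can be hidden.

Without the seed, the adversary does not know what the model remembers. It then picks $f$ workers at random and moves each of them back by $n\Delta/f$. This cancels the shift in expectation, and what remains is invisible up to $\Delta\approx\sqrt{f/(nk)}$.

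### 3.2. Small models behave like linear sketches

Write TV for total variation distance, KL for relative entropy in nats, and $\gamma$ for the standard Gaussian law in any dimension. We use the following standard facts, in which $G\sim\gamma$ is independent of $W$.

**(F1)** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and $\mathrm{TV}\big(\mathcal N(m,\sigma^2I),\mathcal N(m',\sigma^2I)\big)\le\|m-m'\|/(\sigma\sqrt{2\pi})$.

**(F2)** $\|\mathbb EW\|^2\le2\,\mathrm{KL}(W\|\gamma)$, and $\mathrm{KL}(\rho W+\sqrt{1-\rho^2}\,G\,\|\,\gamma)\le\rho^2\,\mathrm{KL}(W\|\gamma)$ for $\rho\in[0,1]$ (Bakry et al., 2014).

**(F3)** If $\mathbb E\|W\|^2<\infty$ and $Y_\tau=\sqrt\tau W+G$, then $\frac{d}{d\tau}I(W;Y_\tau)=\frac12\mathbb E\|W-\mathbb E[W|Y_\tau]\|^2$, which is nonincreasing in $\tau$ (Guo et al., 2005).

The first lemma reveals a little extra noisy information about the data, an idea from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022).

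**Lemma 1.** *Let $X$ be an $n\times d$ standard Gaussian matrix, and let $M$ be a function of $X$ with at most $2^{kd}$ values. Let $s>0$ satisfy $2ns^2\le d$. There is a random variable $Z=(M,Y)$ such that $\bar X=\mathbb E[X|Z]$ has two properties.*

1. *$\mathbb E\|\bar X\|^2\le3kd$.*
2. *Let $(b,W)$ be generated from $Z$ and fresh randomness, with $b\in\mathbb R^n$ and $\|b\|\le s$. Let $g\sim\mathcal N(0,I_d/2)$ be independent of everything else. Then*
$$\big(Z,b,W,\ g+X^\top b/\sqrt d\big)\quad\text{and}\quad\big(Z,b,W,\ g+\bar X^\top b/\sqrt d\big)$$
*are within TV distance $2s^2\sqrt{n/d}$.*

*Proof.* Let $Y_\tau=\sqrt\tau X+G_0$, with $G_0$ standard Gaussian, and let $h(\tau)=\mathbb E\|\mathbb E[X|M,Y_\tau]\|^2$. This function is nondecreasing, and the mean squared error of the estimate is $nd-h(\tau)$. By (F2),
$$h(\tau)\le2I(X;M,Y_\tau)\le2kd+\tau nd .$$
Put $t=2s^2/d\le1/n$. Then
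$$\int_0^{k/n}\big(h(\tau+t)-h(\tau)\big)\,d\tau\le t\,h(k/n+t)\le4tkd .$$
So some $\tau\le k/n$ has $h(\tau+t)-h(\tau)\le4tnd$. Take $Y=Y_\tau$. Property 1 follows.

Let $Y'=\sqrt tX+G$ be a further observation with fresh noise. The pair $(Y,Y')$ is equivalent to one observation $Y_{\tau+t}$. Applying (F3) conditionally on $M$ gives
$$I(X;Y'|Z)\ge\tfrac t2\big(nd-h(\tau+t)\big).$$
By the chain rule for relative entropy,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y'|Z)\,\big\|\,\mathcal N(\sqrt t\bar X,I)\big)=\tfrac t2\,\mathbb E\|X-\bar X\|^2-I(X;Y'|Z)\le2t^2nd .$$
Set $\Xi=\sqrt t(X-\bar X)+G$. By (F1), $(Z,\Xi)$ and $(Z,G)$ are within TV distance $t\sqrt{nd}=2s^2\sqrt{n/d}$.

Apply the same randomized map to both pairs. It generates $(b,W)$ from $Z$, and sends the second component $N$ to
$$\frac{N^\top b}{\sqrt{td}}+\sqrt{\frac12-\frac{\|b\|^2}{td}}\;g',\qquad g'\sim\mathcal N(0,I_d)\text{ fresh}.$$
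This is well defined because $td=2s^2$. The results are distributed as $g+(X-\bar X)^\top b/\sqrt d$ and $g$. Adding $\bar X^\top b/\sqrt d$ to both proves property 2. □

The next lemma says that moving the data towards the target is nearly the same as moving the target towards the data.

**Lemma 2.** *For $b\in\mathbb R^n$, the following laws of $(X,u)$ are within TV distance $\|b\|^2/\sqrt d$:*

- *$u$ is standard Gaussian, and $X=bu^\top/\sqrt d+G$;*
- *$X$ is standard Gaussian, and $u=X^\top b/\sqrt d+g'$.*

*Here $G$ and $g'$ are independent standard Gaussian noises.*

*Proof.* Under both laws the $d$ columns are independent, and the part of $X$ orthogonal to $b$ is independent standard noise. Let $\rho=\|b\|/\sqrt d$. In each column, the remaining pair is a centered Gaussian with covariance
$$\begin{pmatrix}1+\rho^2&\rho\\ \rho&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&\rho\\ \rho&1+\rho^2\end{pmatrix}.$$
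The relative entropy between these is $\rho^4/2$. Sum over the columns and apply (F1). □

We now make "hiding a shift" precise. Fix a defense and $0<\Delta_0\le\sqrt n/100$. For $\Delta\in[0,\Delta_0]$, consider this experiment. Draw $\mu_0\sim\mathcal N(0,nI_d)$, $\omega$ and $u$ independently, and let the true parameter be $\mu=\mu_0+\Delta x$.

Let $X$ have rows $V_i-\mu_0$, and let $X'$ have rows $V_i'-\mu_0$. The law $\mathsf P_\Delta$ of $(X,u)$ is the first law of Lemma 2 with $b=\Delta\mathbf 1$. For fixed $(\mu_0,\omega)$, training is a function $M(\cdot)$ of the received matrix. The prediction has error at most $\Delta_0/1000$ exactly when $(X',u)$ belongs to
$$\mathcal H_\Delta=\Big\{(X,u):\ \big|\mathrm{Predict}(M(X),x,\omega)-\langle\mu_0,x\rangle-\Delta\|x\|^2\big|\le\Delta_0/1000\Big\}.$$

**Lemma 3.** *Suppose that for each $\Delta\in[0,\Delta_0]$ there is an attack such that, for all $(\mu_0,\omega)$,*
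$$\Pr[(X',u)\in\mathcal H_\Delta]\le\mathsf P_0(\mathcal H_\Delta)+0.06. \tag{1}$$
*Then for some fixed admissible $\mu$, one of these attacks forces an error above $\Delta_0/1000$ with probability at least $9/10$.*

*Proof.* If $\|x\|^2\ge1/2$, the values of $\Delta$ for which a given $(X,u)$ lies in $\mathcal H_\Delta$ form an interval of length at most $\Delta_0/250$. Also $\Pr[\|x\|^2<1/2]\le8/d$. So for some $\Delta$, the average of $\mathsf P_0(\mathcal H_\Delta)$ over $(\mu_0,\omega)$ is at most $0.01$. For this $\Delta$, the defense succeeds with probability at most $0.07$.

By (F1), the law of $(\mu,x)$ is within $0.01$ of the law under which $\mu\sim\mathcal N(0,nI_d)$ is independent of $x$. The attack is defined under both laws, since the adversary can compute $\mu_0=\mu-\Delta x$. Under the second law the defense succeeds with probability at most $0.08$, and $\|\mu\|\le n\sqrt d$ with probability at least $1-1/n$. Some admissible $\mu$ therefore has success probability at most $0.1$. □

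The two classical terms follow at once. For $\Delta_0=c/\sqrt n$, no attack is needed, since $\mathrm{TV}(\mathsf P_\Delta,\mathsf P_0)\le\Delta\sqrt n$. For $\Delta_0=cf/n$, maximally couple each row with a standard Gaussian. This changes at most $cf$ rows in expectation, and so exceeds the budget with probability at most $c$. Neither attack uses the seed.

### 3.3. Attack against a secret seed

This is essentially the attack of El Mhamdi et al. (2018), aimed at the target instead of a coordinate. The analysis uses a sampling argument in the manner of Maurey (Pisier, 1981).

**Proposition 1.** *Against any defense of size $kd$, there is a $\mu$ for which adding a fixed multiple of $x$ to $f$ random workers forces an error of $\Omega(\sqrt{f/(nk)})$ with probability at least $9/10$.*

*Proof.* Take $\Delta_0=c\sqrt{f/(nk)}$. Choose a uniformly random set $T$ of $f$ workers, and subtract $(n\Delta/f)x$ from their vectors. Given $T$, the pair $(X',u)$ has the first law of Lemma 2, with
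$$b=\Delta\Big(\mathbf 1-\frac nf\mathbf 1_T\Big),\qquad\|b\|^2\le\frac{\Delta^2n^2}f\le\frac{c^2n}k .$$
The vector $b$ has constant norm, is exchangeable, and is orthogonal to $\mathbf 1$. Hence $\mathbb E\,bb^\top\preceq\|b\|^2I/(n-1)$.

Apply Lemma 2, and then Lemma 1 with $s=c\sqrt n$, splitting $g'$ into two independent $\mathcal N(0,I/2)$ parts. The pair $(M(X'),u)$ is within $\mathcal O(c^2\sqrt{n^3/d})$ of
$$\big(M,\ g'+\bar X^\top b/\sqrt d\big),$$
where $b$, $g'$ and $Z$ are independent. Moreover,
$$\mathbb E\|\bar X^\top b\|^2/d\le3k\|b\|^2/(n-1)\le6c^2 .$$
By (F1), the pair is within $\mathcal O(c)$ of $(M,g')$, which is the law of the model and $u$ under $\mathsf P_0$. This gives (1), and Lemma 3 concludes. □

### 3.4. Attack against a public seed

We first show how to hide a shift from a known linear sketch.

**Lemma 4.** *Let $v_1,\dots,v_n\in\mathbb R^d$, $\Delta\ge0$ and $\zeta\sim\mathcal N(0,I_d/2)$. From $\zeta$ and fresh randomness one can generate $a\in\mathbb R^n$ such that*
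$$\zeta+\sum_i(\Delta+a_i)v_i\sim\mathcal N(0,I_d/2),\qquad\Pr[a_i\ne0]\le\Delta\|v_i\|,\qquad\mathbb E|a_i|\le\Delta .$$

*Proof.* We add the terms one at a time, preserving the law at each step. If $v_i=0$, take $a_i=0$. Otherwise write the current vector as $rv_i$ plus an independent orthogonal part, where $r\sim\mathcal N(0,1/(2\|v_i\|^2))$.

Using only $r$ and fresh randomness, maximally couple $r+\Delta$ with a variable $r'$ distributed as $r$. Put $a_i=r'-r-\Delta$. Adding $(\Delta+a_i)v_i$ replaces $r$ by $r'$, so the law is preserved. By (F1), $\Pr[a_i\ne0]\le\Delta\|v_i\|$.

When the coupled variables differ, each lies where its own density is the larger one. That is, $r'\le\Delta/2\le r+\Delta$. So $a_i\le0$, and $\mathbb E|a_i|=-\mathbb Ea_i=\Delta$. □

We cannot simply add $a_ix$ to worker $i$, because the defense might then remember something entirely different. Instead we keep the matrix fixed and construct two targets. For one target the matrix looks honest, and for the other it looks poisoned. The uncorrupted rows cannot tell the two targets apart.

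**Proposition 2.** *Against any defense of size $kd$ with a public seed, there is a $\mu$ for which the adversary forces an error of $\Omega(f/\sqrt{nk})$ with probability at least $9/10$.*

*Proof.* Take $\Delta_0=cf/\sqrt{nk}$ and $s=101n\Delta_0\le101cn^{3/2}$. Since $d\ge n^7$, we have $s^2\sqrt{n/d}=\mathcal O(c^2)$.

Fix $\Delta\in(0,\Delta_0]$, $\mu_0$ and $\omega$; the case $\Delta=0$ needs no attack. Write $\mathcal H=\mathcal H_\Delta$. Let $\mathcal H^-$ be the set of pairs $(X,u)$ that stay in $\mathcal H$ after *every* change of at most $f$ rows. The adversary leaves $\mathcal H$ whenever it can, so (1) amounts to
$$\mathsf P_\Delta(\mathcal H^-)\le\mathsf P_0(\mathcal H)+0.06. \tag{2}$$

*Construction.* Let $X$ be standard Gaussian, and take $Z$ and $\bar X$ from Lemma 1. Let $\zeta,g\sim\mathcal N(0,I_d/2)$ be independent of each other and of $(X,Z)$. Given $Z$, apply Lemma 4 to $\zeta$ and $v_i=\bar X_i/\sqrt d$. By Cauchy–Schwarz,
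$$\mathbb E|\mathrm{supp}\,a|\le\Delta\sum_i\mathbb E\|v_i\|\le\Delta\sqrt{3nk}\le2cf .$$
By Markov's inequality, the event
$$\mathcal G=\{|\mathrm{supp}\,a|\le f,\ \|a\|_1\le100n\Delta\}$$
fails with probability at most $0.01+2c$.

On $\mathcal G$, obtain $\tilde a$ by rounding the entries of $a$ towards zero to multiples of $1/(100n)$. Off $\mathcal G$, set $\tilde a=0$. Each entry takes at most $n^4$ values, so the entropy of $\tilde a$ is at most $4n\log n$. Let $T=\mathrm{supp}\,\tilde a$, so that $|T|\le f$ always. Define
$$b_1=\Delta\mathbf 1,\qquad b_2=\Delta\mathbf 1+\tilde a,\qquad u_j=\zeta+g+X^\top b_j/\sqrt d\quad(j=1,2).$$
Both $b_j$ have norm at most $s$, and they agree outside $T$.

*Step 1: with $u_1$, the matrix looks honest.* By Lemma 2, the law of $(X,u_1)$ is within $s^2/\sqrt d=\mathcal O(c^2)$ of $\mathsf P_\Delta$.

*Step 2: with $u_2$, the model sees no shift.* Consider the joint law of $(Z,u_2)$. By Lemma 1, replacing $X$ by $\bar X$ in $u_2$ changes it by $\mathcal O(c^2)$.

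Next replace $\tilde a$ by $a$. On $\mathcal G$, this moves the vector by at most $\sum_i\|v_i\|/(100n)$. That quantity has expectation at most $0.01$, because $\mathbb E\|v_i\|^2\le1$. As $g$ is independent, (F1) bounds the total cost of this replacement by $0.02+2c$.

The resulting vector is $\zeta+\sum_i(\Delta+a_i)v_i+g$. By Lemma 4 it is standard Gaussian given $Z$. Membership in $\mathcal H$ depends only on the model and the target, so
$$\Pr[(X,u_2)\in\mathcal H]\le\mathsf P_0(\mathcal H)+0.02+\mathcal O(c).$$

*Step 3: the uncorrupted rows cannot tell $u_1$ from $u_2$.* Let $X_T$ and $X_{T^c}$ be the rows inside and outside $T$. Condition on $\mathcal F=(\tilde a,\zeta,X_{T^c})$. The set $T$ is determined by $\tilde a$, and $\zeta$ is independent of $X$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_T|\mathcal F)\,\|\,\gamma\big)\le I(X;\tilde a,\zeta)=I(X;\tilde a\,|\,\zeta)\le4n\log n. \tag{3}$$
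Let $\beta_j$ be the restriction of $b_j$ to $T$. Then
$$u_j=\big(\zeta+\Delta X_{T^c}^\top\mathbf 1/\sqrt d\big)+\big(g+X_T^\top\beta_j/\sqrt d\big).$$
The first bracket is determined by $\mathcal F$ and does not depend on $j$. We show that the second is close to $\mathcal N(0,I/2)$ given $\mathcal F$. This is clear if $\beta_j=0$.

Otherwise, note that $g$ is independent of $(X,\mathcal F)$. Apply the second inequality of (F2) with
$$W=\frac{X_T^\top\beta_j}{\|\beta_j\|},\qquad\rho^2=\frac{\|\beta_j\|^2/d}{1/2+\|\beta_j\|^2/d}\le\frac{2s^2}d .$$
By (3) and data processing, the second bracket has expected relative entropy at most $8s^2n\log n/d$ from $\mathcal N\big(0,(1/2+\|\beta_j\|^2/d)I\big)$. That Gaussian has relative entropy at most $s^4/d$ from $\mathcal N(0,I/2)$. Both quantities are $\mathcal O(c^2)$. By (F1), the laws of $(T,X_{T^c},u_1)$ and $(T,X_{T^c},u_2)$ are within $\mathcal O(c)$.

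*Step 4: conclusion.* Call $(T,X_{T^c},u)$ *safe* if every way of filling in the rows of $T$ gives a pair in $\mathcal H$. Since $|T|\le f$,
$$\begin{aligned}
\mathsf P_\Delta(\mathcal H^-)&\le\Pr[(X,u_1)\in\mathcal H^-]+\mathcal O(c)&&\text{(Step 1)}\\
&\le\Pr[(T,X_{T^c},u_1)\text{ is safe}]+\mathcal O(c)\\
&\le\Pr[(T,X_{T^c},u_2)\text{ is safe}]+\mathcal O(c)&&\text{(Step 3)}\\
&\le\Pr[(X,u_2)\in\mathcal H]+\mathcal O(c)\\
&\le\mathsf P_0(\mathcal H)+0.02+\mathcal O(c)&&\text{(Step 2).}
\end{aligned}$$
For small $c$ this gives (2), and Lemma 3 concludes. □

Together with the two classical terms, Propositions 1 and 2 prove the lower bounds of Theorem 1.

## 4. Matching defenses

### 4.1. Public seed: a compressed ensemble

We start from the median of group means (see Minsker, 2019), and take the median at prediction time. Each mean is rounded to a random codebook and stored relative to a common center, as in coding with side information (Wyner & Ziv, 1976). The center affects only how a codeword is named. Poisoning the center therefore cannot change a stored honest codeword.

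**Proposition 3.** *If $S\ge Cd\log n$, some defense of size $S$ with a public seed has error $\mathcal O\big(1/\sqrt n+f/n+f\sqrt{d/(nS)}\big)$.*

*Proof.* Form $K=\min(n,1000f^2)$ disjoint groups of $\lfloor n/K\rfloor$ workers. Before the attack, the group means are independent, with $Y_j\sim\mathcal N(\mu,\sigma^2I)$ and $K/n\le\sigma^2\le2K/n$. Put
$$k=S/(Cd),\qquad w^2=\max(1,K/k),\qquad\rho=w\sigma\sqrt d .$$
The seed consists of independent homogeneous Poisson processes $\Pi_1,\dots,\Pi_K$ on $\mathbb R^d$. Each has $n$ points on average in a ball of radius $\rho$.

*Training.* Let $Q_j$ be the point of $\Pi_j$ nearest to the received mean of group $j$. For a center $z$, let $B_z$ be the ball of radius $\rho(1+3/w^2)$ around $z$. Call $j$ *encodable* if $Q_j\in B_z$ and $B_z$ contains at most $N=100n^2e^{3d/w^2}$ points of $\Pi_j$.

Find $z\in\frac1n\mathbb Z^d$, with $\|z\|\le2n\sqrt d$, for which at least $K-f$ groups are encodable. If there is none, output an arbitrary model. Otherwise store $z$, the index of $Q_j$ in $\Pi_j\cap B_z$ for each encodable $j$, and a blank for the other groups. The number of bits is
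$$\mathcal O(d\log n+Kd/w^2+K\log n)=\mathcal O(d\log n+kd),$$
which is at most $S$ for $C$ large.

*Prediction.* Return a median of the $K$ values $\langle Q_j,x\rangle$, using $0$ for blanks.

*Analysis.* Let $Q_j^\circ$ be the codeword that group $j$ would have without the attack. By stationarity and isotropy, $Q_j^\circ-Y_j$ is spherically symmetric and independent of $Y_j$. Its norm exceeds $\rho$ with probability $e^{-n}$.

Since $w^2\le n\ll d$, Gaussian tail bounds show that with probability $0.99$, for all $j$,
$$\|Q_j^\circ-Y_j\|\le\rho,\qquad\|Y_j-\mu\|^2\le2\sigma^2d,\qquad2\langle Q_j^\circ-Y_j,Y_j-\mu\rangle\le\sigma^2d .$$
These imply
$$\|Q_j^\circ-\mu\|\le\sqrt{\rho^2+3\sigma^2d}\le\rho(1+2/w^2).$$

The grid point $z$ nearest to $\mu$ is within $\sqrt d/n\le\rho/w^2$ of it, so $B_z$ contains every $Q_j^\circ$. This ball holds at most $ne^{3d/w^2}$ points of each process on average. With probability $0.99$, all $K$ counts are at most $N$. Every uncorrupted group is then encodable from this $z$, so the search succeeds. Whichever center it returns, at most $2f$ of the values used for prediction differ from $\langle Q_j^\circ,x\rangle$.

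Condition on $x$, with $\|x\|\le2$, and on the norms $\|Q_j^\circ-\mu\|\le3\rho$. The directions of the $Q_j^\circ-\mu$ are independent and uniform. Put $\eta=2f/K+2/\sqrt K\le0.3$. A coordinate of a uniform unit vector exceeds $C\eta/\sqrt d$ with probability at most $1/2-\eta$.

By Hoeffding's inequality, except with probability $e^{-8}$, fewer than $K/2-2f$ of the values $\langle Q_j^\circ-\mu,x\rangle$ exceed $6Cw\sigma\eta$. The same holds on the negative side. The median thus has error
$$\mathcal O(w\sigma\eta)=\mathcal O\big(w\,(1/\sqrt n+f/n)\big).$$
Finally, $\sqrt K(1/\sqrt n+f/n)=\mathcal O(f/\sqrt n)$, which gives the claim. □

### 4.2. Secret seed: a multilevel ensemble

Large groups have little noise but are often corrupted. Small groups are noisy but rarely corrupted. We store random groups of every size and combine them by multilevel Monte Carlo (Giles, 2008). The correction between two consecutive sizes nearly always vanishes unless a Byzantine worker is involved, so it is cheap to estimate.

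**Proposition 4.** *If $S\ge Cd\log^2d$, some polynomial-time defense of size $S$ with a secret seed has error*
$$\mathcal O\Big(\frac1{\sqrt n}+\frac fn\log n+\sqrt{\frac{fd}{nS}}\,\log^{5/2}d\Big).$$

*Proof.* Let $\varepsilon=f/n$, and choose an integer $J\ge0$ with $1/20<2^J\varepsilon\le1/10$. A *$j$-group* consists of $2^j$ independent uniform worker indices, drawn from the seed.

*Training.* Clip all coordinates to $[-11n\sqrt d,\,11n\sqrt d]$ and round them to multiples of $1/(nd)$. For an integer $q\ge100$, store the sums of $2q$ independent $j$-groups for each $j=0,\dots,J$. This takes $\mathcal O(qd\log n\log d)$ bits, so we may choose $q=\Theta\big(S/(d\log n\log d)\big)$.

*Prediction.* Let $y_i$ be the inner product of worker $i$'s rounded vector with $x$. The model gives the mean of the $y_i$ over each stored group. Write $A_j$ for the mean over a generic $j$-group.

Let $\theta_0$ be a median of $q$ of the $J$-group means. Put $r_j=C2^{-j/2}\log n$, and let $\psi_j$ be the projection onto $[\theta_0-r_j,\theta_0+r_j]$. For $1\le j\le J$ and two independent $(j-1)$-group means $A,A'$, define
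$$D_j=\frac{\psi_{j-1}(A)+\psi_{j-1}(A')}2-\psi_j\Big(\frac{A+A'}2\Big).$$
The remaining groups provide $q$ independent copies of
$$R=\psi_J(A_J)+\sum_{j=1}^JD_j,$$
each with independent summands given $\theta_0$. Return the average of these copies.

*Analysis.* Let $m$ be the mean of the $y_i$ over the uncorrupted workers. Apply Gaussian tail bounds to the $n$ vectors before the attack. With probability $0.97$, no honest coordinate is clipped and, whatever the attack,
$$|m-\langle\mu,x\rangle|=\mathcal O\big(1/\sqrt n+\varepsilon\sqrt{\log n}\big),\qquad|y_i-m|=\mathcal O(\sqrt{\log n})\ \text{ for honest }i .$$
Fix such data, the target and the attack. The seed is still independent.

A $j$-group contains a Byzantine index with probability at most $2^j\varepsilon$. Given that it contains none, Hoeffding's inequality gives $|A_j-m|\le r_j/2$ except with probability $1/n\le\varepsilon$. Hence
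$$\Pr[|A_j-m|>r_j/2]\le2^{j+1}\varepsilon. \tag{4}$$
For $j=J$ this is at most $1/5$, so $|\theta_0-m|\le r_J/2$ with probability $0.99$. Condition on such a $\theta_0$. Then $\psi_j$ fixes every point within $r_j/2$ of $m$.

The variable $(A+A')/2$ is distributed as $A_j$, so the expectation of $R$ telescopes to $\mathbb E\psi_0(A_0)$. The map $\psi_0$ fixes every honest $y_i$. Therefore
$$|\mathbb ER-m|\le2\varepsilon r_0=\mathcal O(\varepsilon\log n).$$

The correction $D_j$ vanishes if none of its three arguments is moved. By (4), it is nonzero with probability at most $2^{j+2}\varepsilon$. It always satisfies $|D_j|\le3r_j$. Thus $\mathbb ED_j^2=\mathcal O(\varepsilon\log^2n)$.

Likewise, $\mathrm{Var}\,\psi_J(A_J)\le r_J^2=\mathcal O(\varepsilon\log^2n)$. The prediction has variance $\mathcal O(\varepsilon\log^3n/q)$, and Chebyshev's inequality concludes. □

This completes the proof of Theorem 1.

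## 5. The cost of robustness

Let $E_\infty=1/\sqrt n+f/n$, the order of the best error when size is unlimited.

**Corollary 1.** *A defense of size $S\ge d$ and error $\lambda E_\infty$ must have*
$$S\ge c\,d\min(f^2,n)/\lambda^2\ \ \text{(public seed)},\qquad S\ge c\,d\min(f,n/f)/\lambda^2\ \ \text{(secret seed)}.$$

*Proof.* Use Propositions 1 and 2, together with $E_\infty^2\min(f^2,n)=\Theta(f^2/n)$ and $E_\infty^2\min(f,n/f)=\Theta(f/n)$. □

**Aggregation has a price.** Take $f=\lfloor n/10\rfloor$ and a public seed. Every model of $\mathcal O(d\log d)$ bits has error $\Omega(\sqrt{n/\log d})$, a bound that *grows* with the number of workers. Keeping all $n$ vectors and taking the median prediction gives error $\mathcal O(1)$.

**Ensembles cannot be distilled.** For $\max(10f,1000)\le K\le n$, the plain median of $K$ group means uses $\mathcal O(Kd\log d)$ bits. By the calculation at the end of Proposition 3, it has error $\mathcal O(1/\sqrt n+f/\sqrt{nK})$. When $K\le f^2$, Proposition 2 shows that any model with the same guarantee needs $\Omega(Kd)$ bits.

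**Secrecy saves a quadratic factor.** For $f\le\sqrt n/\log n$, attack-free accuracy costs about $f^2$ bits per parameter with a public seed. With a secret seed it costs about $f$, up to logarithms.

Interaction during training does not remove these costs.

**Corollary 2.** *Suppose worker $i$ holds a regression data set with a fixed design $L_i$, where $L_i^\top L_i=I_d$, and labels $\ell_i\sim\mathcal N(L_i\mu,I)$. The lower bounds of Theorem 1 hold for every training protocol whose final model has $S$ bits, regardless of its rounds, communication and memory. The Byzantine workers need only alter their labels and then follow the protocol.*

*Proof.* We have $V_i=L_i^\top\ell_i\sim\mathcal N(\mu,I)$. The residual $\ell_i-L_iV_i$ is independent of $V_i$, and its law does not depend on $\mu$. Put the residuals and all the protocol's coins into the seed. A defense can then rebuild labels from $V'$ and simulate the protocol. Replacing $V_i$ by $V_i'$ amounts to adding $L_i(V_i'-V_i)$ to worker $i$'s labels. The secret-seed bound always applies. The public-seed bound applies when the adversary knows the coins in advance, and in particular to every deterministic protocol. □

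## 6. Concluding remarks

El Mhamdi et al. (2018) traced the vulnerability of particular rules to the dimension, and Hoang (2024) proved a related result for the geometric median and the clipped mean. Chen and Cherapanamjeri (2023) proved a $\sqrt d$ barrier for estimators that return one vector and are judged in Mahalanobis norm, with an unknown covariance. Theorem 1 concerns a known Gaussian noise and arbitrary predictors. It identifies model size as the resource that removes the leeway at a targeted input.

Limits on targeted poisoning have also been proved in terms of the amount of data (Hanneke et al., 2022; Wang et al., 2022). Those results leave the size of the model free. Closest in spirit is the law of robustness of Bubeck and Sellke (2021), which shows that smooth interpolation, a proxy for resistance to *evasion* attacks, needs overparameterization. Theorem 1 is a counterpart for *poisoning*.

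Lower bounds in bits are known for communication (Braverman et al., 2016), memorization (Brown et al., 2021) and sketches of worst-case matrices (Li et al., 2020). In our setting, communication is free and the task needs only $\mathcal O(d\log n)$ bits without an attack. The extra size is due entirely to the adversary.

Several limitations remain. The condition $d\ge n^7$ is probably far from necessary; the proof of Proposition 1 needs only $d\ge n^3$. The attack of Proposition 2 and the defense of Proposition 3 are not computationally efficient. That attack also chooses which workers to corrupt after seeing the data. Certified ensembles and worst-case robustness criteria (Allouah et al., 2023) protect against such a choice, whereas El Mhamdi et al. fix the Byzantine workers in advance. For a public seed and fixed Byzantine workers, our results place the optimal error between the two rates of Theorem 1. Its exact order is open.
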